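# Best-Case Lower Bounds for a Simplicial Algorithm in Concave Quadratic Minimization and Its Limits as a Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the simplicial algorithm of Kuno and Shiguro, which underestimates a concave function by a shifted tangent on each simplex and minimizes that tangent over the whole feasible set. We show that it is slow even in the best case, whatever subdivision rule is used. Suppose the objective is $-\|x\|^2$ plus a linear function and the initial simplex is the standard one in $\mathbb R^n$. Then, for every feasible polytope having an optimal solution with $\sum_j x_j\le 1/2$, at least $\frac12(n/20)^{n/2}$ simplices are needed to reduce the gap to $1/(2n)$. For any strictly concave quadratic objective and any initial simplex with an optimal solution in its interior, $c^n(n\ln n)^{n/4}$ simplices are needed at small tolerances. As best-case bounds, both are tight up to a factor $C^n$ if the simplices may overlap and, for the second, leave the initial simplex. We also construct an instance on which one random start is optimal with probability $1-e^{-\Omega(n)}$, while the algorithm with midpoint bisection takes $n^{\Theta(n)}$ iterations to improve its first solution.

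**Key words:** Global optimization, concave minimization, simplicial algorithm, best-case complexity, multistart.

## 1 Introduction

The simplicial branch-and-bound algorithm of Horst [6] is a standard method for minimizing a concave function over a polytope. It bounds the objective on each simplex by the convex envelope. Kuno and Shiguro [9], building on [8], proposed a cheaper relaxation, which takes the gradient at the centroid as its slope and omits the simplex from the constraints. All the linear programs then share one feasible set, and each supplies a starting vertex for a local search. They proved convergence and recommended the algorithm both as an exact method and as a heuristic that, unlike random multistart, comes with a bound on the optimal value. They gave no estimate of the number of iterations.

It is natural to ask how much could be gained from a better subdivision rule, selection rule or local search. The lower bounds we know of do not answer this question. Those for branch-and-bound trees [3] and for pivoting local search [1] concern specially constructed instances. The closest work consists of the instance-dependent bounds for Lipschitz optimization [2, 5] and the estimates of the cluster effect for boxes [4, 12]. These count cells in terms of the size of the near-optimal region, and do not force many cells when the feasible set is, say, a single point. We will show that the relaxation of [9] needs superexponentially many simplices even then. Like the studies of the cluster effect, we compare volumes. The idea of bounding the number of simplices through Hadamard's inequality is classical for triangulations of the cube (see [11]).

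In the next section, we will describe the class of algorithms covered. In Section 3, we will prove the two bounds stated in the abstract. We will also show that, for the test objectives of [9] on the standard simplex, $K$ iterations raise the initial bound by only $O(\ln(nK)/n)$, whatever the feasible set. In Section 4, we will construct covers which match the first two bounds. In Section 5, we will use the first bound to separate the algorithm from random multistart. Section 6 collects the restrictions and the questions left open.

## 2 Simplicial algorithm with tangent relaxation

Let $n\ge2$, and let $f$ be a differentiable concave function on an open convex subset of $\mathbb R^n$. We consider

$$
\text{minimize}\quad F(x,y)=f(x)+d\cdot y\qquad\text{subject to}\quad (x,y)\in D, \tag{1}
$$

where $D$ is a nonempty polytope and the linear variables $y$ may be absent. Let $z^*$ be the optimal value. An $n$-simplex $\Delta^1$ in the domain of $f$ contains the projection of $D$ onto the $x$-space. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors, $V(\Delta)$ for the vertex set of a simplex $\Delta$, and

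$$S=\{x\in\mathbb R^n\mid x\ge0,\ \textstyle\sum_j x_j\le1\}.$$

For an $n$-simplex $\Delta$ and a slope $c\in\mathbb R^n$, let

$$
w(\Delta,c)=\min_{(x,y)\in D}(c\cdot x+d\cdot y)+\min_{v\in V(\Delta)}\bigl(f(v)-c\cdot v\bigr). \tag{2}
$$

By concavity, this is a lower bound of $F$ on the feasible points with $x\in\Delta$.

The algorithm simplicial_bb of [9] uses $c=\nabla f(u)$, where $u$ is the centroid of $\Delta$. In each iteration it selects a simplex with the least bound and bisects a longest edge. For every simplex generated, it runs a local search from an optimal vertex of the linear program in (2). The local search performs pivots of negative reduced cost with respect to the gradient at the current vertex. The companion algorithm simplicial_ms draws $u$ at random from $\Delta^1$, solves the same linear program, and applies the same local search.

A *bounding family of size $K$* consists of $n$-simplices $\Delta_1,\dots,\Delta_K$ in the domain of $f$ which cover $\Delta^1$, together with slopes $c_1,\dots,c_K$. Its bound is

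$$w=\min_k w(\Delta_k,c_k)\le z^*.$$

The family is *tangent* if each $c_k$ is the gradient of $f$ at some point of $\Delta^1$. It is *central* if each $c_k$ is the gradient at the centroid of $\Delta_k$.

At the start of iteration $K$, simplicial_bb holds a family of size $K$ with both properties. It can stop with tolerance $\epsilon$ only if $z^*-w\le\epsilon$. Hence a lower bound on the size of such families applies to every subdivision rule, selection rule and local search, even if an optimal solution is known in advance.

Two consequences of (2) will be used repeatedly. First, for every $(a,b)\in D$, every $k$ and every $v\in V(\Delta_k)$,

$$
w\le F(a,b)+f(v)-f(a)-c_k\cdot(v-a). \tag{3}
$$

Second, if $f(x)+\|x\|^2$ is affine, then $f(x)=f(u)+\nabla f(u)\cdot(x-u)-\|x-u\|^2$, and therefore

$$
w(\Delta,\nabla f(u))=\min_{(x,y)\in D}\bigl(F(x,y)+\|x-u\|^2\bigr)-\max_{v\in V(\Delta)}\|v-u\|^2. \tag{4}
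$$

## 3 Lower bounds in the best case

Inequality (3) involves just one feasible point. This is why the bounds below do not depend on the shape of $D$.

### 3.1 Volume estimates

**Lemma 3.1.** *Let $\Delta$ be an $n$-simplex, and let $g$ be the affine function which agrees with $\|x\|^2$ at its vertices. For every $t>0$,*

$$\operatorname{vol}\{x\in\Delta\mid g(x)\le t\}\le \frac{2\sqrt{n+1}}{n!}\,t^{n/2}.$$

*Proof.* By scaling, we may assume $t=1$. Let $v_0,\dots,v_n$ be the vertices. A uniform point of $\Delta$ has barycentric coordinates $E_i/\sum_jE_j$, where the $E_i$ are independent exponential variables of mean one. By Markov's inequality, the fraction of $\Delta$ on which $g\le1$ is

$$
\Pr\Bigl[\sum_iE_i(1-\|v_i\|^2)\ge0\Bigr]\le \mathbb E\exp\Bigl(\frac12\sum_iE_i(1-\|v_i\|^2)\Bigr)=\prod_{i=0}^n\frac{2}{1+\|v_i\|^2}.
$$

Let $\beta=(n+1)^{-1/2}$. Hadamard's inequality for the vectors $(\beta,v_i)\in\mathbb R^{n+1}$ gives

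$$\beta\,n!\operatorname{vol}\Delta\le\prod_{i=0}^n(\beta^2+\|v_i\|^2)^{1/2}.$$

Moreover, $1+\|v_i\|^2\ge2(1-\beta^2)^{1/2}(\beta^2+\|v_i\|^2)^{1/2}$. Hence $n!$ times the volume in question is at most

$$\beta^{-1}(1-\beta^2)^{-(n+1)/2}=\sqrt{n+1}\,(1+1/n)^{(n+1)/2}\le2\sqrt{n+1}.\qquad\square$$

**Lemma 3.2.** *Let $\sigma>0$ and $\epsilon\in\mathbb R$, and let $n$-simplices $\Delta_1,\dots,\Delta_K$ cover $\sigma S$. Suppose that for each $k$ there is a vector $p_k$, whose positive components sum to at most $M$, such that*

$$\|v\|^2\le2p_k\cdot v+\epsilon,\qquad v\in V(\Delta_k).$$

*Then*

$$\epsilon\ge\frac{4\sigma^2}{e^2}(2K)^{-2/n}-\frac{4M\sigma}{n}, \tag{5}$$

$$\epsilon\ge\sigma^2\bigl(4K\sqrt{n+1}\bigr)^{-2/n}-\frac{2M\sigma\ln(2n)}{n}. \tag{6}$$

*Proof.* For $\tau>0$, let $S_\tau=\sigma S\cap[0,\tau]^n$ and $t=2M\tau+\epsilon$. Let $g_k$ be the function of Lemma 3.1 for $\Delta_k$. On $\Delta_k\cap S_\tau$ we have

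$$\|x\|^2\le g_k(x)\le2p_k\cdot x+\epsilon\le t.$$

Thus $t>0$, and Lemma 3.1 yields

$$n!\operatorname{vol}S_\tau\le2K\sqrt{n+1}\;t^{n/2}. \tag{7}$$

If $\tau=2\sigma/n$, then $S_\tau$ is half of the cube $[0,\tau]^n$, by central symmetry. Since $n!\ge\sqrt{2\pi n}\,(n/e)^n\ge2\sqrt{n+1}\,(n/e)^n$, inequality (7) gives (5).

If $\tau=\sigma\ln(2n)/n$, then each coordinate of a uniform point of $\sigma S$ exceeds $\tau$ with probability $(1-\tau/\sigma)^n\le1/(2n)$. Hence $n!\operatorname{vol}S_\tau\ge\sigma^n/2$, and (7) gives (6). $\square$

### 3.2 Bounded slopes and the standard simplex

**Theorem 3.3.** *Suppose $f(x)+\|x\|^2$ is concave. Let $(a,b)\in D$ and $\sigma>0$ satisfy $a+\sigma S\subset\Delta^1$. Consider a bounding family of size $K$ in which the positive components of each $\nabla f(a)-c_k$ sum to at most $2M$. Then*

$$F(a,b)-w\ge\frac{4\sigma^2}{e^2}(2K)^{-2/n}-\frac{4M\sigma}{n}.$$

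*Proof.* The assumption on $f$ gives $f(v)-f(a)\le\nabla f(a)\cdot(v-a)-\|v-a\|^2$. Together with (3), this implies

$$\|v-a\|^2\le(\nabla f(a)-c_k)\cdot(v-a)+F(a,b)-w,\qquad v\in V(\Delta_k).$$

Now apply (5) to the simplices $\Delta_k-a$. $\square$

**Corollary 3.4.** *Let $f(x)+\|x\|^2$ be affine and $\Delta^1=S$. Let $D$ be arbitrary, subject to having an optimal solution $(x^*,y^*)$ with $\sigma=1-\sum_jx_j^*>0$. Every tangent family with $z^*-w\le\epsilon$ has size*

$$K\ge\frac12\left(\frac{\sigma^2}{10\max\{\epsilon,\ \sigma/n\}}\right)^{n/2}.$$

*In particular, $K\ge\frac12(\sigma n/10)^{n/2}$ if $\epsilon\le\sigma/n$.*

*Proof.* For $u\in S$ we have $\nabla f(x^*)-\nabla f(u)=2(u-x^*)\le2u$, so Theorem 3.3 applies with $M=1$. It remains to note that $\epsilon+4\sigma/n\le5\max\{\epsilon,\sigma/n\}$ and $5e^2/4<10$. $\square$

For example, if $n=100$, $\sigma\ge1/2$ and $\epsilon\le0.005$, then more than $10^{34}$ simplices are needed.

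The omission of the constraint $x\in\Delta$ does not account for this by itself. For $f(x)=-\|x\|^2$ and $D=\{0\}$, the slope $c=-(1,\dots,1)$ of the convex envelope gives $w(S,c)=z^*$ with one simplex. That slope corresponds to $M=n/2$, far outside the range of $\nabla f$ on $S$.

The next result concerns the early iterations and needs no assumption on the position of an optimal solution.

**Theorem 3.5.** *Let $\Delta^1=S$ and $f(x)=l\cdot x-x^{\mathsf T}Qx$, where $Q$ is symmetric, with nonnegative entries, unit diagonal, and row sums at most $M$. Let $w^1$ be the value of (2) for $S$ and the gradient at its centroid. For every $D$ and every tangent family of $K$ simplices contained in $S$,*

$$w-w^1\le\frac{2\ln\bigl(4K\sqrt{n+1}\bigr)+2M\bigl(1+\ln(2n)\bigr)}{n}.$$

*Proof.* Let $\lambda=\min_D(l\cdot x+d\cdot y)$. Each slope has the form $c_k=l-2p_k$, where $p_k=Qu_k$ for some $u_k\in S$. Thus $p_k\ge0$, and its components sum to at most $M$.

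Since $x\ge0$ on $D$, the first term of (2) is at most $\lambda$. Since $v^{\mathsf T}Qv\ge\|v\|^2$ for $v\ge0$, we obtain

$$w\le\lambda+2p_k\cdot v-\|v\|^2,\qquad v\in V(\Delta_k).$$

Inequality (6) with $\sigma=1$, and the inequality $e^{-s}\ge1-s$, give

$$\lambda-w\ge1-\frac{2\ln(4K\sqrt{n+1})+2M\ln(2n)}{n}.$$

At the centroid $u$ of $S$, all components of $Qu$ lie in $[0,M/n]$. The two terms of (2) are then at least $\lambda-2M/n$ and $-1$. Hence $w^1\ge\lambda-1-2M/n$, and the assertion follows. $\square$

The same calculation gives $w^1\le\lambda-1+2M/n$, so the initial gap is at least $1-x^{*\mathsf T}Qx^*-2M/n$. By contrast, $e^{o(n)}$ iterations reduce the gap by only $o(1)$ when $M$ is fixed.

The proof does not use semidefiniteness of $Q$. After scaling, it covers the test objectives of [9], with $M=3$, provided the initial simplex is a multiple of $S$. For $600$ nonlinear variables and $32$ iterations, the gain in these units is less than $0.11$.

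### 3.3 Arbitrary initial simplex

One might hope to escape Corollary 3.4 with another initial simplex or another Hessian. For central families, a superexponential bound persists.

**Theorem 3.6.** *Let $n\ge3$, and let $f(x)+x^{\mathsf T}Qx$ be affine for a positive definite $Q$. Let $D$ and $\Delta^1$ be arbitrary, and let $(x^*,y^*)$ be optimal. For $\epsilon>0$, let $\theta$ be the fraction of the volume of the ellipsoid*

$$\{x\mid(x-x^*)^{\mathsf T}Q(x-x^*)\le\epsilon\}$$

*which lies in $\Delta^1$. Every central family with $z^*-w\le\epsilon$ has size*

$$K\ge\theta\cdot40^{-n}(n\ln n)^{n/4}.$$

*Proof.* After an affine change of $x$ and a scaling of $F$, we may assume $Q=I$, $x^*=0$ and $\epsilon=1$. Let $B$ be the unit ball, and let $\ell=\ln n$. It suffices to show that each simplex $\Delta$ of the family covers at most a fraction $40^n(n\ell)^{-n/4}$ of $B$.

Let $v_0,\dots,v_n$ be the vertices of $\Delta$ and $u$ its centroid. By (3), we have $\|v_i\|^2\le2u\cdot v_i+1$. Thus $\Delta$ lies in the ball of radius $R=(\|u\|^2+1)^{1/2}$ about $u$. Choose a unit vector $h$ with $u=\|u\|h$, let $b=u-Rh$, and write

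$$v_i-b=2R(s_ih+r_i),\qquad r_i\perp h.$$

Membership in that ball gives

$$0\le s_i\le1,\qquad\|r_i\|^2\le s_i(1-s_i),\qquad\|v_i-b\|\le2R\sqrt{s_i}.$$

Since $u$ is the centroid, the mean of the $s_i$ is $1/2$. Number the vertices so that $s_0$ is least. Then

$$s_1+\dots+s_n\ge n/2. \tag{8}$$

Let $J=\{j\ge1\mid ns_j\ge1\}$ and $k=|J|$, which is positive by (8). Let $P$ be the orthogonal projection onto the $k$-dimensional orthogonal complement of $\{v_i-v_0\mid i\notin J\}$.

Consider $x\in\Delta\cap B$, with barycentric coordinates $\lambda_i$. We have

$$2R\sum_i\lambda_is_i=h\cdot(x-b)\le1+R-\|u\|\le2.$$

Therefore $P(x-v_0)=\sum_{j\in J}\lambda_jP(v_j-v_0)$ lies in the simplex $\Sigma$ spanned by $0$ and the vectors

$$
\frac{P(v_j-v_0)}{Rs_j}=\frac{2Pr_j}{s_j}+\Bigl(2Ph-\frac{P(v_0-b)}{Rs_j}\Bigr),\qquad j\in J.
$$

The terms in parentheses lie in a common subspace $W$ of dimension at most two, and have norm at most $4/\sqrt{s_j}$. Shrink $W$ by the factor $1/(2\sqrt\ell)$, leaving its orthogonal complement fixed. This map has determinant at least $1/(4\ell)$, and the image of the $j$th vector has norm at most

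$$\frac{2\sqrt{1-s_j}+2/\sqrt\ell}{\sqrt{s_j}}\le\sqrt{n\phi_j},\qquad\text{where}\quad\phi_j=\frac{8(1-s_j+1/\ell)}{ns_j}.$$

By Hadamard's inequality, $\operatorname{vol}_k\Sigma\le(4\ell/k!)\,n^{k/2}\prod_{j\in J}\phi_j^{1/2}$.

Let $\omega_m$ denote the volume of the $m$-dimensional unit ball. Each fibre of $P$ meets $B$ in volume at most $\omega_{n-k}$. The standard estimate $\omega_{m-1}\le\sqrt m\,\omega_m$ gives $\omega_{n-k}\le n^{k/2}\omega_n$. Since $n^k/k!\le e^n$, we obtain

$$\frac{\operatorname{vol}(\Delta\cap B)}{\operatorname{vol}B}\le4\ell\,e^n\prod_{j=1}^n\phi_j^{1/2}, \tag{9}$$

where we set $\phi_j=1$ for $j\notin J$.

We claim that $\phi_j\le48(n\ell)^{-s_j}$ for all $j\ge1$. If $s_j\ge1/2$, then $j\in J$ and

$$\phi_j\le\frac{16\,(1+(1-s_j)\ell)}{n\ell}\le\frac{16\,n^{1-s_j}}{n\ell}\le16(n\ell)^{-s_j}.$$

If $s_j<1/2$, then $\phi_j\le16/\max\{1,ns_j\}$, while convexity of $s\mapsto n^s$ gives

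$$(n\ell)^{s_j}\le n^{2s_j}\le1+2ns_j\le3\max\{1,ns_j\}.$$

This proves the claim. By (8), the right-hand side of (9) is at most $4\ell\,(e\sqrt{48})^n(n\ell)^{-n/4}$. Finally, $4\ell\le2^n$ and $e\sqrt{48}<20$. $\square$

If $x^*$ is interior to $\Delta^1$, then $\theta=1$ for small $\epsilon$. In general, $\theta$ equals the normalized solid angle of $\Delta^1$ at $x^*$ for small $\epsilon$.

## 4 Tightness of the lower bounds

The bounds of Section 3 hold for covers. In this section, we show that for covers Corollary 3.4 and Theorem 3.6 have the right order. We use a known lattice covering of a simplex (see, e.g., [10]).

**Lemma 4.1.** *Let $T$ be a simplex with $k\ge2$ vertices, and let $0<\lambda\le1$. Then $T$ is the union of at most $(2e/\lambda)^{k-1}$ homothetic copies of itself, of ratio at most $\lambda$.*

*Proof.* Let $L=\lceil(k-1)/\lambda\rceil$ and work in barycentric coordinates. For $x\in T$ we have $\sum_i\lfloor Lx_i\rfloor\ge L-k+1$. Hence $x\ge z/L$ for a nonnegative integer vector $z$ with sum $L-k+1$. The set $\{x\in T\mid x\ge z/L\}$ is a copy of ratio $(k-1)/L$. The number of choices of $z$ is $\binom{L}{k-1}\le(eL/(k-1))^{k-1}\le(2e/\lambda)^{k-1}$. $\square$

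### 4.1 Simplices inside the initial simplex

**Proposition 4.2.** *Let $f(x)+\|x\|^2$ be affine. There are central families of simplices contained in $\Delta^1$ with the following properties.*

*(i) For $\Delta^1=S$, every $D$ and $0<\epsilon\le1$, the size is at most $(4e^2/\epsilon)^{n/2}$ and $z^*-w\le\epsilon$.*

*(ii) For $\Delta^1=S$ and $D=\{0\}$, the size is at most $49^nn^{n/2}$ and $w=z^*$.*

*(iii) For $n\ge8$, $D=\{0\}$ and a suitable $\Delta^1$ with solid angle at least $2^{-n-1}$ at $0$, the size is at most $n^{(1/4+o(1))n}$ and $w=z^*$.*

*Proof.* The vertices of $S$ are within distance one of its centroid. Thus (i) follows from (4) and Lemma 4.1 with $\lambda=\sqrt\epsilon$.

For $D=\{0\}$, formula (4) shows that a simplex $\Delta$ with centroid $u$ has bound at least $z^*$ exactly when

$$\|v\|^2\le2u\cdot v,\qquad v\in V(\Delta). \tag{10}$$

Let $k$ be an integer with $(n+1)/2<k\le n$, and let $\gamma=2k/(n+1)-1\in(0,1)$. For $\delta,\zeta>0$, define

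$$T=\operatorname{conv}\{e_1,\dots,e_k\},\qquad b_i=\delta\bigl(e_i+\zeta(e_1+\dots+e_k)\bigr)\quad(k<i\le n).$$

Let $\Delta^1$ be the convex hull of $0$, $T$ and the $b_i$. Cover $T$ by at most $(6e\sqrt k/\gamma)^{k-1}$ copies $H$ of ratio at most $\gamma/(3\sqrt k)$. Replacing $T$ by each $H$ gives simplices whose union is $\Delta^1$.

The centroid $m$ of $H$ satisfies $\|m\|\ge1/\sqrt k$. Hence each vertex of $H$ is $v=m+r$ with $\|r\|\le\gamma\|m\|/3$. As $\delta\to0$, we have $2u\to(1+\gamma)m$, and

$$(1+\gamma)m\cdot v-\|v\|^2=\gamma\,m\cdot v-r\cdot v\ge\gamma\Bigl(\frac23-\frac{4\gamma}9\Bigr)\|m\|^2>0.$$

Also $2u\cdot b_i/\delta\to(1+\gamma)\zeta>0$, while $\|b_i\|^2/\delta\to0$. Thus (10) holds for all these simplices when $\delta$ is small.

For (ii), take $k=n$, so that $\Delta^1=S$ and $\gamma\ge1/3$. For (iii), take

$$k=\bigl\lceil(1+1/\ln n)(n+1)/2\bigr\rceil, \tag{11}$$

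so that $k\le n$ and $\gamma\ge1/\ln n$. The solid angle at $0$ does not depend on $\delta$, and tends to $2^{-n}$ as $\zeta\to0$. $\square$

Suppose $\sigma\ge1/2$ and $1/n\le\epsilon\le1$ in Corollary 3.4. By (i), the least size of a tangent family then lies between $\frac12(40\epsilon)^{-n/2}$ and $(4e^2/\epsilon)^{n/2}$ for every such $D$. In this range, the easiest and the hardest feasible sets differ by at most a factor $C^n$.

### 4.2 Unrestricted covers

The logarithm in Theorem 3.6 is also of the right order.

**Proposition 4.3.** *Let $n\ge8$, let $f(x)+\|x\|^2$ be affine on $\mathbb R^n$, and let $D=\{0\}$. For every $\Delta^1$, there is a central family with $w=z^*$ and size at most $C^n(n\ln n)^{n/4}$, where $C$ is an absolute constant. Its simplices need not be contained in $\Delta^1$.*

*Proof.* Take $k$ from (11), and $\gamma$, $T$ and $b_i$ as above. Cover $T$ by copies $H$ of ratio at most $\lambda=(\gamma/(128k))^{1/2}$. Dilate each $H$ by the factor two about its centroid $m$, and let $a_1,\dots,a_k$ be the unit vectors pointing to the resulting vertices. Each $a_j$ is within distance $4\lambda/\|m\|\le4\lambda\sqrt k$ of $m/\|m\|$. Hence $a_j\cdot a_{j'}\ge1-\gamma/4$.

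Consider the simplex spanned by $0$, the $a_j$ and the $b_i$. As $\delta\to0$, the limit of $2u\cdot a_j$ is at least $(1+\gamma)(1-\gamma/4)>1$. The limit of $2u\cdot b_i/\delta$ is positive, because each $a_j$ has positive coordinate sum. Thus (10) holds for any fixed $\zeta>0$ and small $\delta$.

Let $x\ge0$ satisfy $\sum_{j\le k}x_j=1\ge\sum_{i>k}x_i$. The point $x-\sum_{i>k}(x_i/\delta)b_i$ lies in $\mathbb R^k$, within distance $\zeta\sqrt k$ of some $H$. Each $H$ is a compact subset of the interior, in $\mathbb R^k$, of its cone generated by $a_1,\dots,a_k$. Consequently, for small $\zeta$, every such $x$ lies in the cone generated by one of our simplices.

Since $k\ge n/2$, every nonzero vector can be brought into this form by scaling, changing signs, and possibly reversing the order of coordinates. Therefore $2^{n+1}$ isometric copies of the family cover a neighbourhood of $0$. Condition (10) is homogeneous, so we may enlarge them until they cover $\Delta^1$.

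Their number is at most $2^{n+1}(2e/\lambda)^{k}\le C_1^n(n\ln n)^{k/2}$ for an absolute constant $C_1$. Since $k/2\le n/4+n/(4\ln n)+1$, the assertion follows. $\square$

## 5 Comparison with multistart

So far we have considered only the bound, which a user of a heuristic might be willing to ignore. However, the bound also decides which simplex is divided next. Theorem 3.3 can therefore be used to keep the search away from the global minimum. In this section, bisection is at the midpoint, ties are broken arbitrarily, and the tolerance is zero.

**Theorem 5.1.** *For every $n\ge49$, there is an instance in which $f(x)+\|x\|^2$ is affine, $D$ is a quadrilateral, $\Delta^1$ has diameter $10$, and $z^*\le-1/(8(n+1)^2)$, such that:*

*(i) simplicial_ms, with a single uniform starting point, returns an optimal solution with probability at least $1-2(11/12)^n$;*

*(ii) the incumbent value of simplicial_bb is $0$ during its first $\lfloor\frac12(n/52000)^{n/2}\rfloor$ iterations.*

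*Proof.* Let $t=1/(2(n+1))\le1/100$ and $\delta=2^{-n}t^2$. Define

$$\Delta^1=\operatorname{conv}\{p,\ q,\ e_2/2,\ e_3,\dots,e_n\},\qquad p=4e_1,\quad q=-6e_1.$$

We call the last $n-1$ vertices the base vertices. The simplex is described by $x_2,\dots,x_n\ge0$ and

$$\max\{x_1/4,\,-x_1/6\}+2x_2+x_3+\dots+x_n\le1.$$

Let $D$ be the convex hull of the four points

$$a=-5e_1+te_2,\qquad a'=(4-17t)e_1+te_2,\qquad x^\pm=a'-\delta e_1\pm te_2,$$

all of which lie in $\Delta^1$. Let $o=(a+a')/2$ and $\rho=(9-17t)/2$, and define

$$f(x)=\rho^2-\|x-o\|^2.$$

Then $f(a)=f(a')=0$, and $z^*=f(x^\pm)=2\rho\delta-\delta^2-t^2\in[-t^2,-t^2/2]$. A translation and slack variables put this instance into the form used in the experiments of [9].

For $u\in\Delta^1$, write $\xi=u_1-o_1$ and $\eta=u_2-t$, and note that $-0.585\le o_1\le-1/2$. The linear program with slope $\nabla f(u)$ maximizes $(u-o)\cdot(x-o)$. Its values at $a$, $a'$ and $x^\pm$ are

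$$-\rho\xi,\qquad\rho\xi,\qquad(\rho-\delta)\xi\pm t\eta. \tag{12}$$

Let us prove (i). By (12), the solution is $x^+$ or $x^-$ whenever $\xi>0$ and $t|\eta|>\delta\xi$. If $\xi\le0$, then the barycentric coordinate of $u$ at $q$ is at least $1/12$, which has probability $(11/12)^n$. Also $\xi\le5$, and $u_2$ has density at most $2n$. Hence

$$\Pr[\,t|\eta|\le\delta\xi\,]\le20n\delta/t\le10\cdot2^{-n}\le(11/12)^n.$$

This proves (i).

To prove (ii), call $u\in\Delta^1$ *unproductive* if one of the following holds:

(a) $u_2=t$ and $u_1\ne o_1$;

(b) $u_1\le-3/4$.

In either case, (12) shows that $a$ or $a'$ is the unique solution of the linear program. Moreover, each of $a$ and $a'$ uniquely minimizes its own linearization over $D$, so the local search cannot leave it. Thus an unproductive centroid yields the value $0$.

The first bisection divides $[p,q]$ at $-e_1$. Let $\Delta^*$ be the child containing $p$, and $T_0$ the child containing $q$. For $k=1,\dots,n-1$, every longest edge of $T_{k-1}$ joins $q$ to a remaining base vertex. Indeed, these edges are longer than $6$, while all others have length at most $5$. The vertex $e_2/2$ is used last, since it is nearest to $q$. Let $T_k$ be the child which retains $q$, and $U_k$ the other child. Then

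$$U_k\subset\{x\mid-3\le x_1\le0\},\qquad T_{n-1}\subset\{x\mid x_1\le-1\}.$$

Consider $\Delta^1$, $\Delta^*$, $T_0,\dots,T_{n-2}$ and $U_1,\dots,U_{n-2}$. In each, all vertices have integer first coordinates, and $e_2/2$ is the only vertex with nonzero second coordinate. Since $(n+1)o_1=-(2n+19)/4$ is not an integer, their centroids satisfy (a). The centroid of $U_{n-1}$ has first coordinate $-(3n-2)/(n+1)$ and satisfies (b). So do the centroids of $T_{n-1}$ and all its descendants.

Next let $\Delta$ be some $U_k$ or a descendant of it, with centroid $u$. Its squared diameter is at most $9+2=11$. Suppose $u_1\ge-1$. Then every vertex of $D$ is at distance at least $3.8$ from $u$. The function minimized in (4) is affine, so the bound of $\Delta$ is at least $3.8^2-t^2-11>0$. Consequently, if $\Delta$ has a negative bound, then $u_1<-1$. A bisection changes $u_1$ by at most $3t$, so both children then have centroids satisfying (b).

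Finally, the centroid of $\Delta^*$ has $u_1=6t$ and $u_2=t$. Its farthest vertex is $p$, and its linear program is solved by $a'$. By (4), its bound is

$$(4-23t)^2-(4-6t)^2-t^2\ge-136t=-\frac{68}{n+1}.$$

It follows that all centroids generated are unproductive as long as the least bound $w$ is below $-68/(n+1)$.

We now apply Theorem 3.3 at the point $a$. The description of $\Delta^1$ shows that $a+S/20\subset\Delta^1$. For $u\in\Delta^1$, the positive components of $u-a$ sum to at most $9$. Taking $\sigma=1/20$ and $M=9$, we find that at every iteration $K\le\frac12(n/52000)^{n/2}$,

$$-w\ge\frac{(2K)^{-2/n}}{100e^2}-\frac{9}{5n}\ge\frac1n\Bigl(\frac{520}{e^2}-\frac95\Bigr)>\frac{68}{n+1}.$$

This proves (ii). $\square$

**Corollary 5.2.** *On this instance, simplicial_bb first improves its incumbent after $n^{\Theta(n)}$ iterations.*

*Proof.* Only the upper bound remains. A selected simplex $\Delta$ has bound at most $z^*$. By (4), the solution of its linear program has value at most $z^*+(\operatorname{diam}\Delta)^2$, which is negative if $\operatorname{diam}\Delta\le t/2$. Kearfott [7] proved that $j$ successive midpoint bisections of longest edges multiply the diameter by at most $(\sqrt3/2)^{\lfloor j/n\rfloor}$. Hence, while the incumbent value is $0$, only simplices of depth $O(n\ln n)$ are selected. There are $n^{O(n)}$ of them. $\square$

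## 6 Conclusion

Under the assumptions of Section 3, the tangent relaxation of [9] requires superexponentially many simplices even for trivial feasible sets. No subdivision rule, selection rule or local search removes this cost. In the setting of Corollary 3.4, moving the point of tangency within the initial simplex does not remove it either. Through the selection rule, the same cost can also delay the discovery of a solution which one random start finds with high probability.

Our results concern bounds of the form (2). They do not apply once the constraint $x\in\Delta$ is restored or a second bounding phase such as that of [8] is added. The constants in Theorems 3.6 and 5.1 are not optimized, and these two bounds are informative only for very large $n$. Lastly, the families of Section 4 overlap. We have not determined the least number of simplices attainable by successive bisections.
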